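# Improved Gaussian mean matrix estimators when both the row and the column covariances are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean of a $p\times q$ matrix normal distribution from $n+1$ observations under invariant quadratic loss. Foroushani and Nkurunziza (2023) gave James–Stein estimators that dominate the sample mean when the column covariance is the identity. We remove that assumption. First, for $p\ge nq$ and $n\ge8$, we give closed-form estimators that dominate the sample mean whatever the two covariances are. At every parameter value, one of them retains at least the fraction $(1-3/n)(1-7/n)$ of the risk reduction of the James–Stein estimator that knows the column covariance. Second, for $n\ge54$, we obtain corresponding results in all other dimensions with $pq\ge3$. Third, we show that the largest risk reduction available to a dominating estimator is $(1+o(1))\min(p,nq)\min(q,np)$ as $n,pq\to\infty$, and that estimators of the proposed type achieve it.

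## 1. Introduction

Our starting point is the work of Foroushani and Nkurunziza (2023) on estimating the mean $\theta$ of a Gaussian $p\times q$ matrix. Building on Chételat and Wells (2012), they prove in their Theorem 3.2 that a class of James–Stein estimators dominates the sample mean, even when the sample covariance is singular. Their row covariance $\Sigma$ is arbitrary, but their column covariance $\Psi$ is the identity.

In data such as genes by tissues or electrodes by time, the columns are correlated too and $\Psi$ is unknown. The obvious remedies fail in high dimensions. With $n$ residual matrices and $p>nq$, the likelihood of $(\Sigma,\Psi)$ is unbounded (see Drton et al., 2021), so there is no maximum likelihood estimate to plug in. Ignoring $\Psi$ makes the theorem false, as Example 1 shows. Vectorizing the data and applying Chételat and Wells (2012) reduces the risk by at most $n$, whereas about $nq^2$ can be available when $\Psi$ is known.

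We strengthen the theorem in three respects. First, for $p\ge nq$, we regress the sample mean on the residual matrices, $X\approx\sum_iY_iW_i$, and replace the usual statistic $\sum_i\|W_i\|^2$ by
$$T=q\sum_{i=1}^n(\operatorname{tr}W_i)^2 .$$
The resulting estimators dominate $X$ for all $(\theta,\Sigma,\Psi)$. Not knowing $\Psi$ costs at most a fraction $10/n$ of the James–Stein risk reduction, uniformly in the dimensions and the parameters. Second, we treat the remaining values of $p$ and $q$. Third, we show that the maximal risk reduction is optimal to first order among all dominating estimators.

Section 2 contains the model and three propositions, and Section 3 contains the main results. Section 4 evaluates the bounds and Section 5 concludes. Deferred proofs are in Appendices A and B.

## 2. Statistical model and some fundamental results

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|^2=\langle A,A\rangle$, and $A^+$ for the Moore–Penrose inverse. A standard Gaussian matrix has independent $N(0,1)$ entries. By a Helmert transformation and a rescaling, a matrix normal sample of size $n+1$ takes the following form, in which $X$ is the sample mean.

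**Assumption 1.** We observe
$$X=\theta+\Sigma^{1/2}Z_0L,\qquad Y_i=\Sigma^{1/2}Z_iL\quad(1\le i\le n),$$
where $Z_0,\dots,Z_n$ are independent standard Gaussian $p\times q$ matrices. Here $L$ is upper triangular with positive diagonal and $L^\top L=\Psi$. The mean $\theta$ and the positive definite matrices $\Sigma,\Psi$ are unknown.

This assumption is in force throughout. The loss is $\mathcal L(\delta)=\operatorname{tr}\{(\delta-\theta)^\top\Sigma^{-1}(\delta-\theta)\Psi^{-1}\}$, so $X$ has risk $pq$. The *gain* of $\delta$ is $G(\delta)=pq-\mathrm E\,\mathcal L(\delta)$. Thus $\delta$ dominates $X$ if its gain is nonnegative everywhere and positive somewhere.

Put $Y=[Y_1,\dots,Y_n]$, $Z=[Z_1,\dots,Z_n]$, $S=YY^\top$ and
$$m=nq,\qquad R=\min(p,m),\qquad d=qR,\qquad \nu=|p-m|,\qquad a_0=\frac{d-2}{\nu+3}.$$
We assume $d\ge3$. For a positive statistic $T$ and a function $r$ on $(0,\infty)$, consider the estimator of Baranchik (1970) type
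$$\delta_{r,T}=X-\frac{r(T)}{T}SS^+X .$$
Let $F=\operatorname{tr}(X^\top S^+X)$. Its analogue for a known $\Psi$ is
$$F_\Psi=\operatorname{tr}\Big\{\Psi^{-1}X^\top\Big(\sum_iY_i\Psi^{-1}Y_i^\top\Big)^+X\Big\}.$$

Foroushani and Nkurunziza (2023) work with $S/q$. In our normalization, their Theorem 3.2 states that $G(\delta_{r,F})\ge0$ when $\Psi=I_q$, $r$ is nondecreasing with bounded derivative, and
$$0\le r\le 2a_0/q.\tag{2.1}$$

For known $\Psi$, see also Konno (1991) for invertible $S$, and Tsukuma and Kubokawa (2015) for Efron–Morris, Baranchik and positive-part estimators in all dimensions. With both factors unknown, Gerard and Hoff (2015), Franks et al. (2021) and He and Cheng (2026) study estimation of the covariance. We know of no earlier dominance result for the mean that exploits two unknown factors.

We first reduce the problem to a canonical form. Let $H$ be a $p\times R$ orthonormal basis of the column space of $Z$, chosen as a measurable function of that space, with $H=I_p$ if $p\le m$. Define
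$$U=H^\top Z,\qquad \xi=H^\top\Sigma^{-1/2}SS^+XL^{-1},\qquad \mu=H^\top\Sigma^{-1/2}\{\theta-(I-SS^+)X\}L^{-1}.$$
Let $\mathcal F$ be the $\sigma$-field generated by $H$ and $(I-SS^+)X$, and let $Q_0(x)=\|U^+x\|^2$.

**Proposition 2.1.**

(i) $U$ is independent of $(H,X)$, and hence of $(\xi,\mathcal F)$. Its law is invariant under right multiplication by orthogonal matrices, and $UU^\top\sim\mathcal W_R(R+\nu,I)$.

(ii) Given $\mathcal F$, the matrix $\xi-\mu$ is standard Gaussian. For every scalar $\phi$,
$$\mathcal L(X)-\mathcal L(X-\phi SS^+X)=2\phi\langle\xi-\mu,\xi\rangle-\phi^2\|\xi\|^2 .$$

(iii) $F_\Psi=Q_0(\xi)$. If $p\ge m$, then $Y^+X=(I_n\otimes L^{-1})U^{-1}\xi L$.

The next result reduces dominance to one moment inequality.

**Proposition 2.2.** Let $T=Q(\xi)$, where $Q$ is a nonnegative quadratic form whose coefficients are functions of $U$ and the parameters. Suppose that, for some constant $K$,
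$$\|x\|^2\,\mathrm E[Q(x)^{-2}]\le K\,\mathrm E[Q(x)^{-1}]<\infty\qquad\text{for all }x\ne0.\tag{2.2}$$
Then $\mathrm E[Q(x)^{-j}]\le K^j\|x\|^{-2j}$ for $j=1,2$. Moreover:

(i) for every bounded nondecreasing $r\ge0$,
$$G(\delta_{r,T})\ge\mathrm E\big[\{2(d-2)-Kr(T)\}\,r(T)/T\big];$$

(ii) for every constant $a\ge0$,
$$G(\delta_{a,T})=2a(d-2)\,\mathrm E[T^{-1}]-a^2\,\mathrm E[\|\xi\|^2T^{-2}].$$

All these expectations are finite.

**Proposition 2.3.** The form $Q_0$ satisfies (2.2) with $K=\nu+3$.

The proofs are in Appendix A. For known $\Psi$, these propositions widen (2.1) to $0\le r\le2a_0$, for every $n$ and with no smoothness condition. This wider range is implicit in the known risk identities, and we use it only as a benchmark. Its midpoint gives the *oracle* James–Stein estimator $\delta^\Psi=\delta_{a_0,F_\Psi}$, which satisfies
$$G(\delta^\Psi)\ge a_0(d-2)\,\mathrm E[F_\Psi^{-1}]>0.\tag{2.3}$$

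## 3. Main results

We begin by showing that a statistic can replace $F_\Psi$ if it has comparable negative moments at each fixed $x$. No estimate of $\Psi$ is needed.

**Lemma 3.1.** Let $T=Q(\xi)$, with $Q$ a nonnegative quadratic form determined by $U$ and the parameters. Let $Q_1(x)$ be either $Q_0(x)$ or $\|x\|^2/(\nu+3)$. Suppose that, for some $\eta>0$ and all $x\neq0$,
$$\mathrm E[Q(x)^{-1}]\ge\mathrm E[Q_1(x)^{-1}],\qquad \eta\,\mathrm E[Q(x)^{-2}]\le\mathrm E[Q_1(x)^{-2}].\tag{3.1}$$
Then (2.2) holds with $K=(\nu+3)/\eta$, and $G(\delta_{\eta a_0,T})\ge\eta\,G(\delta^\Psi)$.

*Proof.* Both choices of $Q_1$ satisfy (2.2) with $K=\nu+3$, which gives the first claim. By Proposition 2.2(ii) and (3.1),
$$G(\delta_{\eta a_0,T})\ge\eta\,\mathrm E\Big[\frac{2a_0(d-2)}{Q_1(\xi)}-\frac{a_0^2\|\xi\|^2}{Q_1(\xi)^2}\Big].$$
For $Q_1=Q_0$, the expectation is $G(\delta^\Psi)$. For the other choice it is $(d-2)^2\mathrm E\|\xi\|^{-2}$. This is at least $G(\delta^\Psi)$, because $2(d-2)y-\|\xi\|^2y^2\le(d-2)^2/\|\xi\|^2$ for every real $y$. ∎

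The next lemma is the key estimate. Traces against a Haar orthogonal matrix are known to be approximately Gaussian, and we borrow the use of infinitesimal rotations from that literature (Meckes, 2008; Chatterjee and Meckes, 2008). We need negative moments, which a normal approximation does not supply. Write
$$\eta_k=(1-3/k)(1-7/k).$$

**Lemma 3.2.** Let $k\ge8$ and $f\ge kq$. Let $V=OV_0$, where $V_0\ne0$ is a fixed $f\times q$ matrix and $O$ is Haar orthogonal. Let $V_1,\dots,V_k$ be the first $k$ blocks of $q$ rows of $V$, and put $\tau=\sum_{i\le k}(\operatorname{tr}V_i)^2$. Then
$$\mathrm E\tau=\frac kf\|V_0\|^2,\qquad \eta_k\,\mathrm E[\tau^{-2}]\le(\mathrm E\tau)^{-2}.$$

*Proof.* The mean follows from $\mathrm E[V_{jb}V_{lc}]=\mathbf 1_{\{j=l\}}(V_0^\top V_0)_{bc}/f$.

Write $V_i=P_i^\top V$, where $P_i^\top P_{i'}=\mathbf 1_{\{i=i'\}}I_q$, and put $\ell_i=\operatorname{tr}V_i$. For $j<l$, let $\Lambda_{jl}=e_je_l^\top-e_le_j^\top$, and let $\partial_{jl}$ denote the derivative at $t=0$ along $V\mapsto\exp(t\Lambda_{jl})V$. By invariance, $\mathrm E[\partial_{jl}g(V)]=0$ for every smooth $g$.

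Since $\sum_{j<l}\Lambda_{jl}^2=-(f-1)I$, we have $\sum_{j<l}\partial_{jl}^2\ell_i=-(f-1)\ell_i$. Further, $\partial_{jl}\ell_i=\operatorname{tr}(\Lambda_{jl}VP_i^\top)$, and for square $A,B$,
$$\sum_{j<l}\operatorname{tr}(\Lambda_{jl}A)\operatorname{tr}(\Lambda_{jl}B)=\operatorname{tr}(AB^\top)-\operatorname{tr}(AB).$$
Hence the positive semidefinite matrix $\Gamma$ with entries $\Gamma_{ii'}=\sum_{j<l}\partial_{jl}\ell_i\,\partial_{jl}\ell_{i'}$ satisfies
$$\Gamma_{ii'}=\mathbf 1_{\{i=i'\}}\|V_0\|^2-\operatorname{tr}(V_iV_{i'}).$$
Let $s\in\{1,2\}$ and $\varepsilon>0$. Take $g=\ell_i(\tau+\varepsilon)^{-s}\partial_{jl}\ell_i$ and sum over $i$ and $j<l$. This gives
$$\mathrm E\Big[(\tau+\varepsilon)^{-s}\Big(\operatorname{tr}\Gamma-2s\frac{\ell^\top\Gamma\ell}{\tau+\varepsilon}\Big)\Big]=(f-1)\,\mathrm E[\tau(\tau+\varepsilon)^{-s}].\tag{3.2}$$

Let $u^{(1)},\dots,u^{(k)}$ be orthonormal eigenvectors of $\Gamma$, the first belonging to $\lambda_{\max}(\Gamma)$. Put $\tilde V_j=\sum_iu^{(j)}_iV_i$. Then $\sum_j\|\tilde V_j\|^2\le\|V_0\|^2$ and $|\operatorname{tr}(\tilde V_j^2)|\le\|\tilde V_j\|^2$. Therefore
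$$\operatorname{tr}\Gamma-2s\lambda_{\max}(\Gamma)=(k-2s)\|V_0\|^2+(2s-1)\operatorname{tr}(\tilde V_1^2)-\sum_{j\ge2}\operatorname{tr}(\tilde V_j^2)\ge(k-4s+1)\|V_0\|^2 .$$
As $\ell^\top\Gamma\ell\le(\tau+\varepsilon)\lambda_{\max}(\Gamma)$, identity (3.2) yields
$$(k-4s+1)\|V_0\|^2\,\mathrm E[(\tau+\varepsilon)^{-s}]\le(f-1)\,\mathrm E[(\tau+\varepsilon)^{1-s}].$$
Apply this with $s=2$ and then $s=1$, and let $\varepsilon\downarrow0$. We obtain
$$\mathrm E[\tau^{-2}]\le\frac{(f-1)^2}{(k-3)(k-7)\|V_0\|^4},$$
which implies the claim. ∎

The following necessary condition is proved in Appendix B.

**Lemma 3.3.** Let $p\ge m\ge8$, let $\Sigma=I_p$, and fix $\Psi$. Let $T=Q(\xi)$ satisfy the conditions of Proposition 2.2. Suppose that for every unit vector $u$, $Q(ue_1^\top)$ has the law of $B/\chi^2_{\nu+1}$, where $B>0$ is independent of the denominator and its law does not depend on $u$. If $a>0$ and $G(\delta_{a,T})\ge0$ for all $\theta$, then
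$$a\le2a_0\,\mathrm E[B^{-1}]/\mathrm E[B^{-2}].$$

We next give a ceiling against which gains can be measured.

**Theorem 3.1.** Let $D=\min(p,nq)\min(q,np)$. Every estimator $\delta$ with bounded risk, and in particular every estimator dominating $X$, satisfies $G(\delta)\le D$ at every parameter value.

*Proof.* Put $g=\delta-X$ and first suppose $p>m$. For $\Psi=I_q$, there is a constant $C$ with $\mathrm E\|\Sigma^{-1/2}g\|^2\le C$ for all $\theta,\Sigma$. Take $\Sigma^{-1}=I+tuu^\top$ with $t>0$, and average over $\theta$ with independent $N(0,I-\Sigma)$ columns. Then $X$ becomes standard Gaussian. Writing $\mathrm E_0$ for expectation under standard Gaussian $(X,Y)$, we get
$$\mathrm E_0\big[t\|g^\top u\|^2(1+t\|u\|^2)^{m/2}e^{-t\|Y^\top u\|^2/2}\big]\le C .$$
Integration over the unit ball gives
$$\mathrm E_0\int_{\|u\|<1}\|g^\top u\|^2\|u\|^m\,t^{m/2}e^{-t\|Y^\top u\|^2/2}\,du\le C'/t .$$
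Substitute $u=v+w/\sqrt t$, with $w$ in the column space of $Y$ and $v$ orthogonal to it. Letting $t\to\infty$, Fatou's lemma gives
$$\mathrm E_0\Big[\int_{\|v\|<1}\|g^\top v\|^2\|v\|^m\,dv\int e^{-\|Y^\top w\|^2/2}\,dw\Big]=0 .$$
So the columns of $g$ lie almost surely in the column space of $Y$. This holds at every parameter value, since the laws are mutually equivalent. It is trivial if $p\le m$.

By transposition, the rows of $g$ lie almost surely in the span of the rows of the $Y_i$. Thus $\Sigma^{-1/2}gL^{-1}$ belongs to a $D$-dimensional linear space that is independent of $Z_0$. The loss is at least the squared distance from $Z_0$ to this space, whose mean is $pq-D$. ∎

The vectorized estimator of Chételat and Wells (2012) moves $X$ within the span of $Y_1,\dots,Y_n$. The last step of the proof therefore bounds its gain by $n$.

The next example shows what happens to $\delta_{r,F}$ when $\Psi$ is unknown.

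**Example 1.** Let $p\ge nq$, $n\ge8$, $q\ge2$, $\Sigma=I_p$ and $L=\operatorname{diag}(1,c,\dots,c)$ with $c>1$. By Proposition 2.1(iii), $F=Q(\xi)$ with $Q(x)=\|(I_n\otimes L^{-1})U^{-1}xL\|^2$. Since $c^{-2}Q_0\le Q\le c^2Q_0$, condition (2.2) holds for some $K$.

Let $u$ be a unit vector. By Proposition 2.1(i), $w=U^{-1}u$ has $\|w\|^2\sim1/\chi^2_{\nu+1}$ and an independent uniform direction. The share $B_0$ of $\|w\|^2$ carried by the first coordinates of its $n$ blocks is $\mathrm{Beta}(n/2,(m-n)/2)$, so
$$\mathrm E[B_0^{-1}]/\mathrm E[B_0^{-2}]=(n-4)/(nq-4).\tag{3.3}$$
Apply Lemma 3.3 with $B=B_0+c^{-2}(1-B_0)$ and let $c\to\infty$. If $\delta_{a,F}$ dominates $X$ for all $\Psi$, then
$$a\le2a_0\frac{n-4}{nq-4}<\frac{2a_0}{q}.$$
Thus (2.1) no longer suffices, and the usable constants are more than $q$ times smaller than those of the oracle.

We now state the main theorem, in which this factor $q$ is recovered.

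**Theorem 3.2.** Let $p\ge nq$, $n\ge8$ and $\eta=(1-3/n)(1-7/n)$. Let $W_1,\dots,W_n$ be the consecutive $q\times q$ blocks of $Y^+X$, and let
$$T=q\sum_{i=1}^n(\operatorname{tr}W_i)^2 .$$

(i) If $r$ is nondecreasing and $0\le r\le2\eta a_0$, then $G(\delta_{r,T})\ge0$ for all $(\theta,\Sigma,\Psi)$. The inequality is strict everywhere if $0<r(t)<2\eta a_0$ for all $t>0$.

(ii) For all $(\theta,\Sigma,\Psi)$,
$$G(\delta_{\eta a_0,T})\ge\eta\,G(\delta^\Psi)>0 .$$

(iii) If $q\ge2$, the bound $2\eta a_0$ in (i) cannot be replaced by a number exceeding $2a_0q(n-4)/(nq-4)$, which is at most $2a_0(1-2/n)$.

*Proof.* For $x\ne0$, let $V=U^{-1}x$ have blocks $V_1,\dots,V_n$, and put $Q(x)=q\sum_i(\operatorname{tr}V_i)^2$. By Proposition 2.1(iii), $W_i=L^{-1}V_iL$ when $x=\xi$. Similar matrices have equal traces, so $T=Q(\xi)$.

By Proposition 2.1(i), $V$ has the law of $OV$, with $O$ Haar orthogonal and independent of $V$. Also $\|V\|^2=Q_0(x)$. Apply Lemma 3.2 conditionally on $V$, with $k=n$ and $f=nq$. The statistic computed from $OV$ has conditional mean $Q_0(x)$, and its inverse square has conditional mean at most $\eta^{-1}Q_0(x)^{-2}$. With Jensen's inequality, this gives (3.1) for $Q_1=Q_0$.

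Parts (i) and (ii) now follow from Lemma 3.1 and Proposition 2.2(i). For (iii), apply Lemma 3.3 with $B=qB_0$ and use (3.3). ∎

For $q=1$ we have $T=F$. For $q\ge2$ and $n\ge18$, the range in (i) is wider than (2.1), even though $\Psi$ is unknown. The positive-part rule $r(t)=\min(t,\eta a_0)$ is included.

**Theorem 3.3.** Let $p<nq$, $q\le np/2$ and $n\ge54$. Put $h=\lfloor(n-4)/10\rfloor$ and
$$\eta=\{(1-2/h)(1-4/h)\}^5=1-O(1/n).$$
Then parts (i) and (ii) of Theorem 3.2 hold with this $\eta$, for the explicit statistic $T$ given by (B.1) if $p\le nq/2$ and by (B.2) otherwise.

The proof is in Appendix B. If $q>np/2$, one of the two theorems applies to the transposed data, with an oracle that knows $\Sigma$. Hence, for $n\ge54$, all dimensions with $pq\ge3$ are covered.

**Corollary 3.1.** Let $p\ge q$ and $\nu\ge2$, and let $T,\eta$ be as in Theorem 3.2 or 3.3. At $\theta=0$, $\Sigma=I_p$ and any $\Psi$,
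$$G(\delta_{\eta a_0,T})\ge\eta\,\frac{\nu-1}{\nu+3}\,(D-2).\tag{3.4}$$
Further, let $G^*$ be the supremum of $G(\delta)$ over all parameter values and all $\delta$ dominating $X$. Then $G^*/D\to1$ whenever $n\to\infty$ and $pq\to\infty$, with no other restriction on $(n,p,q)$.

*Proof.* Here $D=d$ and $\mu=0$. Since $\mathrm EQ_0(x)=\|x\|^2/(\nu-1)$, Jensen's inequality gives $\mathrm E[F_\Psi^{-1}]\ge(\nu-1)/(d-2)$. Now (3.4) follows from (2.3) and part (ii) of the theorems.

For the limit, we may assume $p\ge q$ by transposition. Theorem 3.1 gives $G^*\le D$. If $\nu\ge\sqrt n$, use (3.4). Otherwise keep only $n'=n-2\lceil\sqrt n\rceil$ of the $Y_i$. Then $p-n'q\ge\sqrt n$ and $n'q^2\ge(n'/n)D$, and we use (3.4) with $n'$ in place of $n$. ∎

## 4. Numerical study

The table evaluates the proved bounds for $p=2nq$, rounded down. No simulation is involved. The guaranteed gain holds at $\theta=0$ and $\Sigma=I_p$ for every $\Psi$. The quantity $q\eta$ is the ratio of the range in Theorem 3.2(i) to the range (2.1).

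| $n$ | $q$ | $p$ | $\eta$ | $q\eta$ | Vectorized estimator, gain at most | Guaranteed gain (3.4) | Ceiling $D$ |
|---|---|---|---|---|---|---|---|
| 20 | 3 | 120 | 0.552 | 1.65 | 20 | 92 | 180 |
| 20 | 10 | 400 | 0.552 | 5.52 | 20 | 1082 | 2000 |
| 50 | 10 | 1000 | 0.808 | 8.08 | 50 | 4008 | 5000 |
| 100 | 10 | 2000 | 0.902 | 9.02 | 100 | 8983 | 10000 |

## 5. Concluding remark

A known column covariance is not needed for James–Stein dominance. For $q\le np/2$, dispensing with it costs only a fraction $O(1/n)$ of the James–Stein gain. Some restriction of this kind is necessary, since by Theorem 3.1 the gain cannot exceed $np^2$ however large $q$ is.

We do not claim that the thresholds $8$ and $54$ are optimal, and the constants in Theorem 3.3 are conservative. Theorem 3.2(iii) shows that the order $1/n$ is exact for the range of our statistic, but other statistics may do better for large $q$. We also leave open whether Efron–Morris estimators admit a similar oracle inequality.

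## Appendix A. Proofs of some fundamental results

We use two standard facts (see Muirhead, 1982).

- A standard Gaussian matrix $Z$ with at least as many rows as columns equals $N(Z^\top Z)^{1/2}$. Here $N$ is uniform among matrices with orthonormal columns and is independent of $Z^\top Z$.
- If $A\sim\mathcal W_R(R+\nu,I)$ and $\|u\|=1$, then $1/(u^\top A^{-1}u)\sim\chi^2_{\nu+1}$. Moreover, $1/(A^{-1})_{jj}$ is independent of the collection of entries of $A$ other than $A_{jj}$.

*Proof of Proposition 2.1.* (i) The case $p\le m$ is immediate. For $p>m$, write $Z=N(Z^\top Z)^{1/2}$. Replacing $N$ by $NO$, with $O$ orthogonal, changes neither its law nor $H$. So $H^\top N$ is Haar orthogonal and independent of $H$. Hence $U=(H^\top N)(Z^\top Z)^{1/2}$ is independent of $H$, and $UU^\top\sim\mathcal W_m(p,I)$. Replacing $Z$ by $ZO$ gives the right invariance. Finally, $X$ is independent of $Z$.

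(ii) Put $M=\Sigma^{1/2}H$. Then $SS^+=MM^+$, $M^+X=\xi L$ and $\xi-\mu=H^\top Z_0$. Since $(I-SS^+)M=0$, the matrix $(I-SS^+)X$ is a function of $H$ and $(I-HH^\top)Z_0$. This proves the distributional claim. The loss identity follows from $\Sigma^{-1/2}SS^+XL^{-1}=H\xi$.

(iii) We have $Y=MU(I_n\otimes L)$ and $\sum_iY_i\Psi^{-1}Y_i^\top=(MU)(MU)^\top$. Both formulas follow from $(AB)^+=B^+A^+$, which is valid when $A$ has full column rank and $B$ has full row rank. ∎

*Proof of Proposition 2.2.* The moment bounds follow from (2.2) and $(\mathrm E[Q^{-1}])^2\le\mathrm E[Q^{-2}]$. Since $\mathrm E[\|\xi\|^{-2}\mid\mathcal F]\le1/(d-2)$, both $T^{-1}$ and $\|\xi\|^2T^{-2}$ are integrable. By the Cauchy–Schwarz inequality, so is $\|\xi-\mu\|\|\xi\|/T$.

Suppose first that $r$ is smooth with bounded derivative. Conditionally on $(\mathcal F,U)$, apply the identity $\mathrm E\langle\xi-\mu,g(\xi)\rangle=\mathrm E\operatorname{div}g(\xi)$ of Stein (1981) to $g(x)=x\,r(Q(x))/(Q(x)+\varepsilon)$. As $\langle x,\nabla Q(x)\rangle=2Q(x)$, we get
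$$\mathrm E\Big[\langle\xi-\mu,\xi\rangle\frac{r(T)}{T+\varepsilon}\Big]=\mathrm E\Big[\frac{r(T)}{T+\varepsilon}\Big(d-\frac{2T}{T+\varepsilon}\Big)+\frac{2Tr'(T)}{T+\varepsilon}\Big].$$
Drop the last term and let $\varepsilon\downarrow0$. By dominated convergence,
$$\mathrm E[\langle\xi-\mu,\xi\rangle r(T)/T]\ge(d-2)\,\mathrm E[r(T)/T],\tag{A.1}$$
with equality for constant $r$. Together with Proposition 2.1(ii), this proves (ii).

A general $r$ is, off a countable set, the bounded pointwise limit of nondecreasing mollifications. Since $T$ has no atoms, (A.1) extends to it.

Now fix $x\neq0$. The functions $r^2(t)$ and $1/t$ are oppositely monotone. So $r^2(Q(x))$ and $1/Q(x)$ have nonpositive covariance under the probability measure proportional to $Q(x)^{-1}d\mathrm P$. With (2.2), this gives
$$\|x\|^2\,\mathrm E\Big[\frac{r^2(Q(x))}{Q(x)^2}\Big]\le K\,\mathrm E\Big[\frac{r^2(Q(x))}{Q(x)}\Big].$$
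Integrating over $x=\xi$ and using (A.1) proves (i). ∎

*Proof of Proposition 2.3.* Let $A=UU^\top$. By orthogonal invariance, we may take $xx^\top=\operatorname{diag}(\lambda_j)$, so that $Q_0=\sum_j\lambda_j(A^{-1})_{jj}$.

Fix $j$ with $\lambda_j>0$ and put $s=1/(A^{-1})_{jj}\sim\chi^2_{\nu+1}$. Since $Q_0\ge\lambda_j/s$, the negative moments of $Q_0$ are finite. Block inversion gives $Q_0=\alpha+\beta/s$, where $\alpha\ge0$, $\beta>0$ and $(\alpha,\beta)$ is independent of $s$.

The function $\psi(s)=(\alpha s+\beta)^{-2}$ is nonincreasing. Condition on $(\alpha,\beta)$ and use the same covariance inequality under the size-biased law of $s$. This gives
$$\mathrm E[Q_0^{-2}]=\mathrm E[s^2\psi(s)]\le\frac{\mathrm E[s^2]}{\mathrm E[s]}\,\mathrm E[s\psi(s)]=(\nu+3)\,\mathrm E[(A^{-1})_{jj}Q_0^{-2}].$$
Multiply by $\lambda_j$ and sum over $j$. ∎

## Appendix B. On the derivation of the main results

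*Proof of Lemma 3.3.* Take $\theta=te_1e_1^\top L$. Then $\xi/t=x_0+H^\top Z_0/t$, where $x_0=H^\top e_1e_1^\top$. The variable $b=\|x_0\|^2$ is $\mathrm{Beta}(m/2,\nu/2)$, or equals $1$ if $\nu=0$. So $\mathrm E[b^{-2}]<\infty$. By Proposition 2.2(ii),
$$0\le t^2G(\delta_{a,T})=2a(d-2)\,\mathrm E[Q(\xi/t)^{-1}]-a^2\,\mathrm E[\|\xi/t\|^2Q(\xi/t)^{-2}].$$
The function $\|x\|^{-4}$ is superharmonic in dimension $d\ge6$. Hence
$$\mathrm E[Q(\xi/t)^{-2}]\le K^2\,\mathrm E\|\xi/t\|^{-4}\le K^2\,\mathrm E[b^{-2}].$$
Let $t\to\infty$, using uniform integrability for the first expectation and Fatou's lemma for the second. We obtain
$$0\le(\nu+1)\,\mathrm E[b^{-1}]\,\big\{2a(d-2)\mathrm E[B^{-1}]-a^2(\nu+3)\mathrm E[B^{-2}]\big\},$$
which is the claim. ∎

*Proof of Theorem 3.3.* Here $U=Z$ and $X=\Sigma^{1/2}\xi L$. By Lemma 3.1 and Proposition 2.2, it suffices to verify (3.1). Put $\omega=(1-2/h)(1-4/h)$, which is positive since $h\ge5$.

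**Preliminaries.** For a positive random variable $\zeta$ with finite mean, let $\rho(\zeta)=1/\{(\mathrm E\zeta)^2\,\mathrm E[\zeta^{-2}]\}$. This quantity is at most $1$, is scale invariant, and is multiplicative over independent factors. We use two rules.

(a) If $l\ge h$ and $\beta\sim\mathrm{Beta}(l/2,l'/2)$, then each of $\chi_l^2$, $1/\chi^2_l$, $\beta$ and $1/\beta$ has $\rho\ge\omega$. Indeed,
$$\rho(\chi_l^2)=\frac{(l-2)(l-4)}{l^2},\qquad\rho(1/\chi_l^2)=\frac{(l-2)^2}{l(l+2)},$$
and $\chi^2_l$ has the law of $\beta\chi^2_{l+l'}$ with independent factors.

(b) Let $M$ be a random matrix with $\|Mu\|^2\sim\zeta$ for every unit vector $u$. Then, for every matrix $x\ne0$,
$$\mathrm E\|Mx\|^2=\|x\|^2\,\mathrm E\zeta,\qquad\mathrm E\|Mx\|^{-4}\le\|x\|^{-4}\,\mathrm E[\zeta^{-2}].$$
This follows from the singular value decomposition of $x$ and the convexity of $t^{-2}$.

Let $C$ have full column rank (it may be empty) and let $[C,J]$ have full row rank. Define
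$$\Phi_2(C,J)=\{(I-CC^+)J\}^+,\qquad\Phi_1(C,J)=C^+\{I-J\Phi_2(C,J)\}.$$
Then $(\Phi_1y,\Phi_2y)$ is the unique solution $(w_1,w_2)$ of $Cw_1+Jw_2=y$ with the smallest $\|w_2\|$.

**Case 1: $p\le nq/2$.** We estimate a Mahalanobis norm from a low-dimensional random image, in the spirit of Lopes et al. (2011). Here the random maps are built from the residuals.

Let $h_1=\min(h,p)$ and $h_2=\min(h,q)$. Take five disjoint consecutive groups of the $Y_i$, of sizes
$$\lceil p/q\rceil,\quad h+h_1,\quad\lceil q/p\rceil,\quad h+h_2,\quad h .$$
Their total size is at most $\lceil n/2\rceil+1+5h\le n$.

Let $C$ consist of the first $p-h_1$ columns of the concatenated first group. Let $J$ consist of the first columns of the matrices in the second group. Put $M_1=\Phi_2(C,J)$. Define $M_2$ in the same way from the transposed matrices of the third and fourth groups, with $q-h_2$ in place of $p-h_1$. Let $s$ be the sum of the squared $(1,1)$ entries in the fifth group, and set
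$$T=c\,s\,\|M_1XM_2^\top\|^2,\qquad c=\frac{pq(h-1)^2}{(\nu+3)\,h\,h_1h_2}.\tag{B.1}$$

Let $C^0,J^0$ be the corresponding columns of $Z$. Since $L$ is upper triangular, $C$ and $\Sigma^{1/2}C^0$ have the same column space, and $J=\Psi_{11}^{1/2}\Sigma^{1/2}J^0$. The characterization of $\Phi_2$ gives
$$M_1\Sigma^{1/2}=\Psi_{11}^{-1/2}M_1^0,\qquad M_1^0=\Phi_2(C^0,J^0).$$
After a QR decomposition of $\Sigma^{1/2}$, the same argument gives $M_2L^\top=\Sigma_{11}^{-1/2}M_2^0$, with $M_2^0$ built from standard Gaussian matrices. Also $s=\Sigma_{11}\Psi_{11}s_0$ with $s_0\sim\chi^2_h$. Hence $T=Q(\xi)$, where
$$Q(x)=c\,s_0\|M_1^0xM_2^{0\top}\|^2$$
and $s_0,M_1^0,M_2^0$ are independent.

Let $u$ be a unit vector. Conditioning on $C^0$ shows that $\|M_1^0u\|^2\sim\beta/\chi^2_{h+1}$ with independent factors, where $\beta=\|(I-C^0C^{0+})u\|^2$. This $\beta$ is $\mathrm{Beta}(h/2,(p-h)/2)$ if $p>h$, and equals $1$ otherwise. So $\|M_1^0u\|^2$ has mean $h_1/\{p(h-1)\}$ and $\rho\ge\omega^2$. The same holds for $M_2^0$, with $h_2$ and $q$.

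Applying (b) twice gives $\mathrm EQ(x)=\|x\|^2/(\nu+3)$ and $\rho(Q(x))\ge\omega^5$. By Jensen's inequality, (3.1) holds with the second choice of $Q_1$.

**Case 2: $nq/2<p<nq$.** Let $k=2h$, $j=\min(\nu,h)$ and $f=p+j-k$. Let $Y^*$ consist of the first $p+j$ columns of $Y$. Since $2kq\le nq/2<p$, it contains $Y_1,\dots,Y_{2k}$, and $kq\le f\le p$.

Let $J$ consist of the last columns of $Y_{k+1},\dots,Y_{2k}$. Let $C$ consist of the other $f$ columns of $Y^*$, in their original order. With $W_1,\dots,W_k$ the first $k$ blocks of $q$ rows of $\Phi_1(C,J)X$, set
$$T=c_0c_1\sum_{i=1}^k(\operatorname{tr}W_i)^2,\qquad c_0=\frac{p(k-j-1)}{k(k-1)},\qquad c_1=\begin{cases}1,&\nu\le h,\\[2pt] \dfrac{h-1}{\nu+3},&\nu>h.\end{cases}\tag{B.2}$$

We have $Y^*=\Sigma^{1/2}Z^*L^*$, where $Z^*$ consists of the first $p+j$ columns of $Z$ and $L^*$ is the leading block of $I_n\otimes L$. The map $w\mapsto L^*w$ sends solutions of $Y^*w=y$ to solutions of $Z^*w=\Sigma^{-1/2}y$. It multiplies every $J$-coordinate by $L_{qq}$, and it acts as $L$ on each of the first $k$ blocks. Thus $W_i=L^{-1}V_iL$, where the $V_i$ are the blocks of $\Phi_1(C^0,J^0)\xi$ and $C^0,J^0$ are the corresponding columns of $Z^*$. So $T=c_0c_1\tau(\xi)$, where $\tau(x)$ is the sum of the first $k$ squared block traces of $\Phi_1(C^0,J^0)x$.

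Write $Z^*=A^{1/2}N$, where $A\sim\mathcal W_p(p+j,I)$ and $N$ is independent of $A$ and uniform with orthonormal rows. Let $M$ be $\Phi_1$ evaluated at the corresponding columns of $N$. Then $\Phi_1(C^0,J^0)=MA^{-1/2}$. Rotating the $C$-columns of $N$, or its rows, shows that the law of $M$ is orthogonally invariant on the left and on the right. In particular, the law of $\zeta=\|Mu\|^2$ is the same for all unit vectors $u$.

To find its moments, let $g\sim N(0,I_{p+j})$ be independent of $N$. Then $Ng$ is standard Gaussian and independent of $N$, so $\|MNg\|^2\sim\zeta\chi^2_p$ with independent factors.

On the other hand, the solutions of $Nw=Ng$ form the set $g+\ker N$. The space $\ker N$ is distributed as the column space of a standard Gaussian $(p+j)\times j$ matrix $\Delta$. Minimizing the norm of the $J$-coordinates gives
$$MNg\sim g_C-\Delta_C\Delta_J^+g_J,$$
where the subscripts select rows. Given $(\Delta_J,g_J)$, this vector is $N(0,(1+\|\Delta_J^+g_J\|^2)I_f)$. Moreover, $\|\Delta_J^+g_J\|^2\sim\chi^2_j/\chi^2_{k-j+1}$ with independent numerator and denominator. Hence
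$$\zeta\chi^2_p\sim\chi^2_f/\beta,\qquad\beta\sim\mathrm{Beta}\big((k-j+1)/2,\ j/2\big),$$
with independent factors on each side. By (a), $\rho(\zeta)\ge\omega^2$. Also $\mathrm E\zeta=f(k-1)/\{p(k-j-1)\}$.

Now apply Lemma 3.2 and (b) conditionally on $A$, noting that $\eta_k\ge\omega$. We get
$$\mathrm E[c_0\tau(x)\mid A]=\|A^{-1/2}x\|^2,\qquad\omega^3\,\mathrm E[(c_0\tau(x))^{-2}\mid A]\le\|A^{-1/2}x\|^{-4}.$$
If $\nu\le h$, then $Z^*=Z$ and $\|A^{-1/2}x\|^2=Q_0(x)$. By Jensen's inequality, (3.1) holds with $Q_1=Q_0$.

If $\nu>h$, then $\|A^{-1/2}u\|^2\sim1/\chi^2_{h+1}$ for every unit vector $u$. By (a) and (b), $Q=c_0c_1\tau$ satisfies $\mathrm EQ(x)=\|x\|^2/(\nu+3)$ and $\rho(Q(x))\ge\omega^4$. So (3.1) holds with the second choice of $Q_1$. ∎
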